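\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\!\left[#1\right]}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\xref}{x_{\mathrm{ref}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Price of a Lyapunov Certificate in Goal-Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence to a goal can be specified by a tracking envelope or certified by a Lyapunov inequality.
This article shows that the two are not equally legible, even at the same decay rate.
The setting is adapted from Wang, Guralnik and Dixon.
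A fully actuated agent in dimension $n\in\{2,3\}$ must keep a KL measure of the ambiguity of its goal above a threshold with high probability.
Here the goal is uniform on a ball, noise and disturbance are below the resolution of the KL measure, and the guarantee must hold for every observer.
A threshold is set at each of the $K$ times, apart from the first, at which the scheduled distance to the goal halves.

We bound from both sides the amount by which the thresholds must drop when the normalized distance $V$ is required to satisfy a sampled, practical form of $\dot V\le-\lambda V^p$.
Put $\alpha=(n+1)/2$ if distance is measured in a quadratic norm, and $\alpha=1$ if the norm is polyhedral.
For wide envelopes there are three regimes.
If $p>1$, the drop is bounded.
If $p=1$, the feasible drops $\Pi_k$ are, up to an additive constant, exactly those satisfying the Kraft inequality $\sum_k e^{-\Pi_k/\alpha}\le1$.
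If $p<1$ and some ambiguity must remain at the final range $r_K$, the least drop at range $r_k$ is $\alpha(1-p)\log(r_k/r_K)$, up to $O(\log K)$.
Every other norm lies between the polyhedral and quadratic cases.
The bounds extend to every envelope radius $\varrho\ge r_K$ and locate the width beyond which relaxing the envelope stops helping.
\end{abstract}

\section{Introduction}
A tracking envelope bounds the error by a function of the time since departure.
A control Lyapunov function, as used in the quadratic programs of~\cite{ames}, asks for more: the error must contract from whatever value it currently has.
An agent that gets ahead of schedule may give up its lead under the first specification, but not under the second.
This matters to an agent that is hiding its goal.
A motion that contracts fast enough toward each of many candidate goals contracts too fast toward most of them, and the resulting lead brings forward the moment of disclosure.

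Wang, Guralnik and Dixon~\cite{wgd} argue that Lyapunov contraction makes goal-directed motion legible.
They use a probabilistic barrier function to keep a KL measure of ambiguity above a fixed threshold, against the Rao--Blackwellized particle filter (RBPF) of~\cite{wgd0}, whose state the agent is able to read.
The task constraint in their analysis is an envelope, and no Lyapunov inequality is imposed on the agent.
They find that relaxing the envelope restores feasibility.
They leave open an infeasibility result under enforced stability, and a precise relation between the envelope and the attainable obfuscation.
The present paper treats both questions for the worst-case observer.
It asks how far the threshold can be raised at each stage of the mission when the Lyapunov inequality is imposed.
Thresholds that vary along the mission are the relevant ones when the agent does not know at what time the adversary will act.

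Legible and deceptive motion were studied in~\cite{dragan,masters}.
As noted in~\cite{shishika}, this literature commonly fixes the observer's inference rule, and the recent work~\cite{yao} protects quadratic cost weights against inverse optimal control.
In information-theoretic privacy, a single release under a hard distortion constraint is treated in~\cite{liao}, and~\cite{kouf} shows that differentially private data can be released in stages without loss.
In control under communication constraints, \cite{colonius,tallapragada} bound the information needed to meet a decay bound measured from the initial time, and~\cite{elia} finds the coarsest static quantizer compatible with a quadratic Lyapunov function.
To our knowledge, the additional disclosure caused by a Lyapunov inequality has not been determined before.

\medskip
\noindent\textbf{Contributions.}
The results hold in the model of Section~\ref{sec:problem} and are collected in Theorem~\ref{thm:main}.

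First, an impossibility result is proved for all controllers that satisfy the Lyapunov inequality, including randomized controllers and controllers that read the observer's state.
The observer behind it uses three measurements at a time and does not know the control law.

Second, a sample-and-hold controller is constructed that works against all observers at once.
For quadratic and polyhedral norms it matches the impossibility result up to an additive constant when $p\ge1$, and up to $O(\log K)$ when $p<1$.
Exponential stability, $p=1$, turns out to be the critical case.
Among all norms, quadratic ones are the most legible and polyhedral ones the least, to the same precision.

Third, the dependence on the envelope is determined.
Consider the constant-speed reference of~\cite{wgd} with a quadratic norm, and suppose some ambiguity must remain at the final range.
Then widening the envelope beyond the geometric mean of the current and final ranges gains at most $O(\log K)$.

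Several tools are borrowed.
Nested cells are standard in quantized control~\cite{brockett}.
Cells whose width is the square root of their depth come from the approximation of convex bodies~\cite{dudley}.
Lemma~\ref{lem:volume}(b) is a variant of the estimates for intersections of thin annuli used in Kakeya-type problems~\cite{kolasa}.
The benchmark without a certificate, Theorem~\ref{thm:main}(a), is a routine volume argument and is included for comparison.

\section{Background}
Throughout, $|\cdot|$ is the Euclidean norm, $\BB$ is its closed unit ball, and logarithms are natural.

\subsection{Intent Inference}
\noindent\textbf{Observers.}
In~\cite{wgd,wgd0} an intent consists of a goal center, a goal radius and an arrival time.
Here the last two are public, and the secret is the center $g\in\RR^n$.
As in those papers, $g$ is represented by the Gaussian density $q_g$ with mean $g$ and covariance $\sigma^2\mathbf I$, where $\sigma>0$ is a fixed resolution.
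An \emph{observer} is any rule, possibly randomized, that maps the measurements received so far to a mixture $\hat q$ of the densities $q_{g'}$, $g'\in\RR^n$.
The position marginal of the RBPF estimator is one example.

\medskip
\noindent\textbf{Information leakage.}
Privacy is measured by
\[
  H\triangleq D_{KL}(q_g\,\Vert\,\hat q).
\]
This quantity is called information leakage in~\cite{wgd}; large values favor the agent.
We work with $H$ itself in place of the computable surrogate used there.
Marginalization does not increase KL divergence, so lower bounds on $H$ also hold for the three-component leakage of~\cite{wgd}.

\subsection{Lyapunov norms}
Fix a norm $\|\cdot\|$ on $\RR^n$, scaled so that $|x|/\kappa\le\|x\|\le|x|$ for some $\kappa\ge1$.
It is \emph{quadratic} if it comes from an inner product, and \emph{polyhedral} if its unit ball is a polytope.
A \emph{subgradient} at $z$ is a linear functional $\psi$ with $\psi\le\|\cdot\|$ everywhere and $\psi(z)=\|z\|$.
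We use Alexandrov's theorem~\cite[Section~6.4]{evans}: a convex function $\RR^n\to\RR$ has a second-order Taylor expansion at almost every point.

\section{Problem Formulation}\label{sec:problem}
Let $n\in\{2,3\}$.
The agent starts at $x(0)=0$, and its goal $g$ is uniformly distributed on $R\BB$.
As in~\cite{wgd}, the agent measures its own state and obeys
\[
  \dot x\in u+\bar d\,\BB,
\]
where $u\in\RR^n$ is constant between sampling instants.
At each sampling instant the observer receives $y(t)=x(t)+\xi(t)$, with $\xi(t)\sim\mathcal N(0,\boldsymbol\Delta)$.
The disturbance signal, the measurement noise and the observer's random seed are jointly independent of $g$.

\medskip
\noindent\textbf{Schedule.}
Fix $\lambda>0$ and $p\ge0$.
Let $\Phi_t$ be the flow of $\dot v=-\lambda v^p$ on $[0,\infty)$, stopped at $0$.
Each map $\Phi_t$ is nondecreasing and $1$-Lipschitz, since a larger solution decreases at least as fast as a smaller one.
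Define
\[
  \bar v(t)\triangleq\Phi_t(1),\qquad \xref(t)\triangleq(1-\bar v(t))\,g .
\]
For $p=0$ this is the constant-speed reference path of~\cite{wgd}.
For $p=1$ it is the undisturbed closed loop that the RBPF attributes to the agent.
The \emph{checkpoints} $t_k$ and \emph{ranges} $r_k$ are given by
\[
  \bar v(t_k)=2^{-k},\qquad r_k\triangleq2^{-k}R .
\]
The mission is considered up to time $t_K$, where $K\ge2$.
Write $x_k=x(t_k)$ and $y_k=y(t_k)$, and let $\varrho$ be the envelope radius.

\begin{assumption}\label{as:main}
The sampling instants form a finite subset of $[0,t_K]$ that contains $t_0,\dots,t_K$ and has gaps at most $\Delta t$.
Moreover,
\[
  \boldsymbol\Delta\preceq\sigma^2\mathbf I,\qquad 2\bar d\,\Delta t\le\sigma\le r_K\le\varrho\le\infty .
\]
\end{assumption}
Assumption~\ref{as:main} is in force for the rest of the paper.

\medskip
\noindent\textbf{Envelope and certificate.}
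A controller is \emph{admissible} if, for every $g\ne0$, every realization of the randomness and every sampling instant $t$,
\begin{equation}\label{eq:env}
  |x(t)-\xref(t)|\le\varrho,\qquad \|x(t)-g\|\le2R\,\bar v(t).
\end{equation}
Let $V(t)\triangleq\|x(t)-g\|/\|g\|$.
An admissible controller is \emph{certified} if, in addition,
\begin{equation}\label{eq:cert}
  V(t)\le\Phi_{t-s}(V(s))+\sigma/\|g\|\qquad\text{for all sampling instants }s\le t .
\end{equation}
This is the integrated form of $\dot V\le-\lambda V^p$, with a slack of one resolution length to absorb the disturbance.
The normalization by $\|g\|$ gives all goals the same schedule.
It plays no role when $p=1$, where \eqref{eq:cert} reads $\|x(t)-g\|\le e^{-\lambda(t-s)}\|x(s)-g\|+\sigma$.
The second inequality of \eqref{eq:env} follows from \eqref{eq:cert} with $s=0$.
It is included so that both classes of controllers converge at the same rate.

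\medskip
\noindent\textbf{Sustainable thresholds.}
Fix $\varepsilon\in(0,\frac14]$.
For a profile of thresholds $\gamma=(\gamma_2,\dots,\gamma_K)$, the privacy requirement is
\begin{equation}\label{eq:priv}
  \prob{H_k\ge\gamma_k}\ge1-\varepsilon\qquad\text{for each }k=2,\dots,K,
\end{equation}
where $H_k$ is the leakage at time $t_k$.
The profile is \emph{sustainable} in a class of controllers if, for every observer, some controller of the class achieves \eqref{eq:priv}.
That controller may be randomized, may be tailored to the observer, and may read the observer's state.
The profile is \emph{universally sustainable} if a single controller of the class, with no access to the observer, achieves \eqref{eq:priv} for all observers.

The letters $C,C_0,C_1,C_2$ denote positive constants that depend only on $n$, $p$, $\varepsilon$ and the norm.
The value of $C$ may change from line to line.

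\section{Probabilistic Information Safety Limits}
Put
\[
  \varrho_k\triangleq\min\{\varrho,r_k\},\qquad \Gamma_k\triangleq n\log(\varrho_k/\sigma).
\]
The bounds are expressed through the log-volume of a cell of depth $\eta>0$ and width $L_k(\eta)$,
\[
  G_k(\eta)\triangleq\log\frac{\eta\,L_k(\eta)^{n-1}}{\sigma^n}.
\]
It comes in two versions:
\begin{align*}
  \text{\emph{round}:}&\qquad L_k(\eta)\triangleq\min\{\varrho_k,\sqrt{\eta r_k}\}, &&\alpha\triangleq(n+1)/2;\\
  \text{\emph{flat}:}&\qquad L_k(\eta)\triangleq\varrho_k, &&\alpha\triangleq1.
\end{align*}
In both versions $G_k$ is continuous and strictly increasing, $G_k(0^+)=-\infty$, and
\begin{equation}\label{eq:scale}
  G_k(\varrho_k)=\Gamma_k,\qquad G_k(s\eta)\le G_k(\eta)+\alpha\log s\quad\text{for }s\ge1 .
\end{equation}

\subsection{Range defects}
Let $d_j\triangleq\|x_j-g\|$.
Along the reference, $d_j$ halves from one checkpoint to the next.
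The departure from this rule over the last two steps is the \emph{defect}
\[
  D_k\triangleq\max\bigl\{|d_{k-2}-2d_{k-1}|,\ |d_{k-1}-2d_k|\bigr\},\qquad 2\le k\le K .
\]
Although \eqref{eq:cert} is one-sided, it limits the defects.

\begin{lemma}[Defect budget]\label{lem:defect}
Every trajectory of a certified controller has the following properties.
\begin{enumerate}
\item[(a)] If $p=1$, then $\sum_{k=2}^K D_k/r_k\le30$.
\item[(b)] If $p<1$ and $d_K>\sigma$, then $D_k\le\frac{12}{1-p}\,r_k^p\,r_K^{1-p}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m_j=2^jd_j$.
By \eqref{eq:cert}, $m_j\le m_{j-1}+2^j\sigma$.
The positive increments of $m_0,\dots,m_K$ therefore sum to at most $2^{K+1}\sigma\le2R$.
Since $m_0\le R$ and $m_K\ge0$, it follows that $\sum_j|m_j-m_{j-1}|\le5R$.
Now sum the inequality
\[
  \frac{D_k}{r_k}\le\frac{4|m_{k-2}-m_{k-1}|+2|m_{k-1}-m_k|}{R}.
\]

(b) Let $0\le j\le K$.
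Since $d_K>\sigma$, \eqref{eq:cert} gives $\Phi_{t_K-t_j}(V(t_j))>0$, that is,
\[
  V(t_j)^{1-p}>(1-p)\lambda(t_K-t_j)=2^{-j(1-p)}\bigl(1-(r_K/r_j)^{1-p}\bigr).
\]
By Bernoulli's inequality, $V(t_j)\ge2^{-j}\bigl(1-\frac1{1-p}(r_K/r_j)^{1-p}\bigr)$.
On the other hand, \eqref{eq:cert} with $s=0$ gives $d_j\le2^{-j}\|g\|+\sigma$.
As $\|g\|\le R$ and $\sigma\le r_j^pr_K^{1-p}$, these bounds yield
\[
  \bigl|d_j-2^{-j}\|g\|\bigr|\le\tfrac1{1-p}\,r_j^p\,r_K^{1-p}.
\]
Apply this for $j=k-2,k-1,k$, where $r_j\le4r_k$.
\end{proof}

\subsection{A three-measurement observer}
A small defect confines the goal to a thin set.
For $z_0,z_1,z_2\in\RR^n$ and $\eta>0$, define
\[
  A(z_0,z_1,z_2;\eta)\triangleq\Bigl\{z\in\RR^n:\ \bigl|\,\|z-z_{i-1}\|-2\|z-z_i\|\,\bigr|\le\eta\ \text{ for }i=1,2\Bigr\}.
\]

\begin{lemma}[Volume of the consistent set]\label{lem:volume}
Let $A=A(z_0,z_1,z_2;\eta)$ and $s>0$.
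\begin{enumerate}
\item[(a)] For any norm and any Euclidean ball $B$ of radius $s$, $\vol(A\cap B)\le C\eta s^{n-1}$.
\item[(b)] For a quadratic norm, $\vol\{z\in A:\|z-z_2\|\le s\}\le C\eta(\eta s)^{(n-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along any ray from $z_2$, the function $2\|z-z_2\|-\|z-z_1\|$ increases at rate at least $1/\kappa$ per unit of Euclidean length, by the triangle inequality.
Each such ray therefore meets $A$ in a set of length at most $2\kappa\eta$.
Let $\delta$ be the distance from $z_2$ to the center of $B$.
The points of $B$ are within $\delta+s$ of $z_2$, and the rays meeting $B$ fill a solid angle of at most $C(s/(\delta+s))^{n-1}$.
Integration in polar coordinates gives the claim.

(b) After an affine change of coordinates, which changes volumes by a constant factor, the norm is Euclidean and $z_1=0$.
Call the set in question $A'$.
We may assume that $A'$ is nonempty and that $\eta\le s$, since otherwise the bound is trivial.
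Put $\delta=|z_0|$.
For $z\in A'$ we have $2|z|-\eta\le|z-z_0|\le|z|+\delta$, so $|z|\le\delta+\eta$.
If $\delta\le24\eta$, then $\vol A'\le C\eta^n$, which suffices.

Suppose that $\delta>24\eta$.
Then every $z\in A'$ satisfies $|z|\le2\delta$ and
\[
  \delta\le|z|+|z-z_0|\le3|z|+\eta\le3(2s+\eta)+\eta\le10s .
\]
Consider the polynomials
\[
  F_0(z)=4|z|^2-|z-z_0|^2=3\bigl|z+\tfrac13z_0\bigr|^2-\tfrac43\delta^2,
  \qquad
  F_2(z)=4|z-z_2|^2-|z|^2 .
\]
Factoring the differences of squares gives $|F_0|\le7\eta\delta$ and $|F_2|\le5\eta\delta$ on $A'$.
The quadratic terms cancel in
\[
  F_0(z)-F_2(z)=m\cdot z-\delta^2-4|z_2|^2,\qquad m\triangleq2z_0+8z_2 .
\]
Hence $m\cdot z\ge\delta^2-12\eta\delta\ge\delta^2/2$ on $A'$, which forces $|m|\ge\delta/4$.
So $A'$ lies in a slab normal to $m$, of width $24\eta\delta/|m|\le96\eta$.

On each hyperplane normal to $m$, the bound on $F_0$ confines the squared distance from the projection of $-z_0/3$ to an interval $[a,b]\subset[0,\infty)$ with $b-a\le5\eta\delta\le50\eta s$.
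Since $(n-1)/2\le1$, the corresponding section of $A'$ has $(n-1)$-dimensional measure at most
\[
  C\bigl(b^{(n-1)/2}-a^{(n-1)/2}\bigr)\le C(b-a)^{(n-1)/2}.
\]
Integrating across the slab completes the proof.
\end{proof}

Let $E_k$ be the event that $|\xi(t_j)|\le9\sigma$ for $j=k-2,k-1,k$.
Since $\EE|\xi(t_j)|^2\le3\sigma^2$, Markov's inequality gives $\prob{E_k}\ge7/8$, whatever the controller.

\begin{lemma}[Observer bounds]\label{lem:observer}
Use the flat version for an arbitrary norm, or the round version for a quadratic norm.
There is a constant $C_0$ such that, for each $k\in\{2,\dots,K\}$ and each of the following guarantees, some rule for forming $\hat q$ from $y_{k-2},y_{k-1},y_k$ provides that guarantee against all admissible controllers.
\begin{enumerate}
\item[(i)] $H_k\le\Gamma_k+C_0$ on $E_k$.
\item[(ii)] $H_k\le C_0$ on $E_k\cap\{d_k\le\sigma\}$.
\item[(iii)] For a prescribed $\eta\ge\sigma$, $H_k\le G_k(\eta)+C_0$ on $E_k\cap\{D_k\le\eta\}$.
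\end{enumerate}
\end{lemma}

\begin{proof}
Each rule computes a bounded set $S$ from the measurements.
It then places equally weighted particles at the centers of those cubes of the grid of mesh $\sigma$ that meet $S$.
If $S$ is empty, the output is arbitrary.
The number $N$ of particles is at most $\vol(S+2\sigma\BB)/\sigma^n$.
If $g\in S$ and $g'$ is the center of the cube containing $g$, then $\hat q\ge q_{g'}/N$, so
\begin{equation}\label{eq:grid}
  H_k\le\log N+\frac{|g-g'|^2}{2\sigma^2}\le\log\frac{\vol(S+2\sigma\BB)}{\sigma^n}+\frac n8 .
\end{equation}

On $E_k$, the two inequalities of \eqref{eq:env} give
\[
  \Bigl|g-\frac{y_k}{1-2^{-k}}\Bigr|\le20\varrho,\qquad |g-y_k|\le(2\kappa+9)r_k .
\]
Let $S_0$ be the set of points satisfying both conditions.
It lies in a ball of radius $C\varrho_k$, and $\sigma\le\varrho_k$.
So $S=S_0$ gives (i).
For (ii), take $S=y_k+(\kappa+9)\sigma\BB$.

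For (iii), take $S=S_0\cap A(y_{k-2},y_{k-1},y_k;\eta+27\sigma)$.
This set contains $g$ on $E_k\cap\{D_k\le\eta\}$.
The set $S+2\sigma\BB$ lies in $A(y_{k-2},y_{k-1},y_k;34\eta)$, in a ball of radius $C\varrho_k$, and in $y_k+Cr_k\BB$.
By Lemma~\ref{lem:volume}, its volume is at most $C\eta L_k(\eta)^{n-1}$, and \eqref{eq:grid} applies.
\end{proof}

\subsection{A matching controller}
The controller heads for a decoy that is refined through nested cells.
The cells are thin across the level sets of the norm and wide along them.
To satisfy the certificate for every goal in the current cell, the agent runs slightly faster than the schedule.
A lead of length $\eta_i$ gained near checkpoint $i$ then shrinks by a factor $2^{-p}$ at each later checkpoint, while the range shrinks by a factor $1/2$.
Condition \eqref{eq:budget} keeps the accumulated lead below the remaining range.

\begin{lemma}[Decoy controller]\label{lem:decoy}
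Use the round version for an arbitrary norm, or the flat version for a polyhedral norm.
Let $\eta_2\ge\dots\ge\eta_K>0$ satisfy $\eta_k\le\varrho_k$.
Then the profile $G_k(\eta_k)-C$ is universally sustainable by an admissible controller.
If, moreover,
\begin{equation}\label{eq:budget}
  \beta_k\triangleq\sum_{i=2}^k2^{-p(k-i)}\eta_i\le r_k\qquad\text{for }k=2,\dots,K,
\end{equation}
then the controller can be taken to be certified.
\end{lemma}

\begin{proof}
Put $\chi=1$ in the round version and $\chi=0$ in the flat version.
Write $L_k=L_k(\eta_k)$.
The sequence $L_k$ is nonincreasing, $\eta_k\le L_k\le\varrho_k$, and $\chi L_k^2\le\eta_kr_k$.

\smallskip
\noindent\emph{Step 1: regular goals.}
For $M\ge1$, let $\Omega_M$ be the set of $g\in R\BB$ with $\|g\|\ge R/M$ that have a subgradient $\phi$ satisfying
\begin{equation}\label{eq:reg}
  0\le\|g+h\|-\|g\|-\phi(h)\le\chi M|h|^2/R\qquad\text{whenever }|h|\le R/M .
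\end{equation}
These sets are closed and increase with $M$.
Their union has full measure in $R\BB$.
For $\chi=1$ this follows from Alexandrov's theorem, and for $\chi=0$ it holds because a polyhedral norm is linear near almost every point.
By homogeneity, $\prob{g\in\Omega_M}$ does not depend on $R$.
Fix $M$ such that $\prob{g\notin\Omega_M}\le\varepsilon/2$.

For $g\notin\Omega_M$, the planned motion is $\xref$.
Steps 2--4 define the planned motion for $g\in\Omega_M$.
They involve a constant $\zeta\in(0,1]$, which is taken sufficiently small.
The constants in those steps do not depend on $\zeta$.

\smallskip
\noindent\emph{Step 2: cells and path.}
Round $\zeta\eta_k$ and $\zeta L_k$ down to the nearest numbers of the form $2^{-i}R$, and call the results $a_k\le b_k$.
A \emph{cell of level $k$} is a nonempty intersection of $\Omega_M$, a half-open cube of the grid $b_k\mathbb Z^n$, and a layer $\{z:ia_k\le\|z\|<(i+1)a_k\}$ with $i\in\mathbb Z$.
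The cells of successive levels form nested partitions of $\Omega_M$.
Each cube meets at most $4b_k/a_k$ layers, so the number of cells of level $k$ satisfies
\begin{equation}\label{eq:count}
  N_k\le C\,\frac{R^n}{a_kb_k^{n-1}}\le C\zeta^{-n}(R/\sigma)^n e^{-G_k(\eta_k)} .
\end{equation}
Choose a point in every cell, and let $c_k$ be the point chosen in the level-$k$ cell of $g$.
For $k<2$, put $c_k=c_2$, $\eta_k=\eta_2$ and $L_k=L_2$.

For $j=1,\dots,K+1$, let $I_j=[2^{-j},2^{1-j}]$.
Let $c(v)$ be affine on each $I_j$, with $c(2^{1-j})=c_{j-2}$ and $c(2^{-j})=c_{j-1}$.
The path is
\[
  X(v)\triangleq(1-v)\,c(v),
\]
traversed as $v$ decreases from $1$.
For $2\le k\le K$, its restriction to $I_1\cup\dots\cup I_{k+1}$ depends only on the level-$k$ cell of $g$.

Put $\mu_j\triangleq\zeta\eta_{j-2}/r_j\le4\zeta$.
The points $c_{j-2}$, $c_{j-1}$ and $g$ lie in one cell of level $\max\{j-2,2\}$.
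Hence each of the two offsets $w=c_{j-2}-g$ and $w=c_{j-1}-g$ satisfies
\begin{equation}\label{eq:offset}
  |w|\le2\zeta L_{j-2}\le8\zeta\min\{\varrho,r_j\},\qquad
  \chi|w|^2\le16\mu_jr_j^2,\qquad
  |\phi(w)|\le C\mu_jr_j .
\end{equation}
The last bound follows from the first two, from \eqref{eq:reg}, and from $\bigl|\|g+w\|-\|g\|\bigr|\le\mu_jr_j$.

\smallskip
\noindent\emph{Step 3: decrease along the path.}
For $v$ in the interior of $I_j$, write
\[
  g-X(v)=v(g+h),\qquad -X'(v)=g+h_1,
\]
where $h=-(1-v)(c(v)-g)/v$ and $h_1=c(v)-g-(1-v)c'(v)$.
Both $h$ and $h_1$ are linear combinations of the two offsets, with coefficients of size at most $2R/r_j$.
By \eqref{eq:offset}, each $f\in\{h,h_1\}$ satisfies
\begin{equation}\label{eq:hh}
  |f|\le C\zeta R,\qquad \chi|f|^2\le C\mu_jR^2,\qquad |\phi(f)|\le C\mu_jR .
\end{equation}
In particular, $2|h|\le R/M$ for small $\zeta$.
Let $U(v)\triangleq\|g-X(v)\|/\|g\|$, which is a Lipschitz function.
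From \eqref{eq:reg}, \eqref{eq:hh} and $\|g\|\ge R/M$,
\begin{equation}\label{eq:U}
  |U(v)/v-1|\le C\mu_j .
\end{equation}

Let $\psi$ be a subgradient at $g+h$.
For any $f$ with $|f|=|h|$, \eqref{eq:reg} gives
\[
  (\psi-\phi)(f)\le\|g+h+f\|-\|g+h\|-\phi(f)\le4\chi M|h|^2/R .
\]
So $\psi-\phi$ has Euclidean operator norm at most $4\chi M|h|/R$.
This also holds when $h=0$, because \eqref{eq:reg} makes the norm differentiable at $g$.
The function $s\mapsto\|g-X(s)\|-\psi(g-X(s))$ is nonnegative and vanishes at $s=v$.
Wherever $U$ is differentiable, we therefore have
\begin{align*}
  \|g\|\,U'(v)=\psi(g+h_1)&=\|g+h\|+\psi(h_1-h)\\
  &\ge\|g\|+\phi(h_1)-4\chi M|h|\,|h_1-h|/R\ \ge\ \|g\|(1-C\mu_j).
\end{align*}
Together with \eqref{eq:U}, this gives a constant $C_1$ such that, for small $\zeta$, we have $U>0$, $C_1\mu_j\le\frac12$ and
\begin{equation}\label{eq:Uprime}
  U'(v)\ge(1-C_1\mu_j)\bigl(U(v)/v\bigr)^p\qquad\text{for almost every }v\in I_j .
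\end{equation}

\smallskip
\noindent\emph{Step 4: timing.}
For the first assertion of the lemma, the planned motion is $X(\bar v(t))$.
By \eqref{eq:offset}, it stays within $\frac12\min\{\varrho,R\bar v(t)\}$ of $\xref(t)$ when $\zeta\le1/16$.
On $[0,t_k]$ it depends only on the level-$k$ cell of $g$.

For the second assertion, the planned motion is $X(v(t))$, where $v(0)=1$ and
\[
  \dot v=-\frac{\lambda v^p}{1-C_1\mu_j}\qquad\text{while }v\in I_j .
\]
The function $v(t)$ does not depend on $g$.
By \eqref{eq:Uprime}, $\frac{d}{dt}U(v(t))\le-\lambda U(v(t))^p$ almost everywhere.
Integrating gives
\begin{equation}\label{eq:plan}
  U(v(t))\le\Phi_{t-s}\bigl(U(v(s))\bigr)\qquad\text{for }s\le t .
\end{equation}
The schedule $\bar v$ crosses $I_j$ in time $\tau_j=\lambda^{-1}(r_j/R)^{1-p}\int_1^2s^{-p}\,ds$, and $v$ crosses it in time $(1-C_1\mu_j)\tau_j$.
For $2\le k\le K$, the time gained by the end of $I_{k+1}$ is thus
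\[
  \Lambda_k\triangleq C_1\sum_{j=1}^{k+1}\mu_j\tau_j
  =C_1\zeta\,\frac{\tau_{k+1}}{r_{k+1}}\sum_{j=1}^{k+1}2^{-p(k+1-j)}\eta_{j-2}
  \le C\zeta\,\tau_{k+1}\frac{\beta_k}{r_k}.
\]
By \eqref{eq:budget}, $\Lambda_k\le\tau_{k+1}$ for small $\zeta$.
So $v$ reaches the end of $I_{k+1}$ at time $t_{k+1}-\Lambda_k\ge t_k$.
The planned motion is therefore defined on $[0,t_K]$, and on $[0,t_k]$ it again depends only on the level-$k$ cell of $g$.

It remains to check the envelope.
Given $t\le t_K$, let $k\ge2$ be the least index with $t\le t_k$.
Then $\bar v(t)\le4r_k/R$ and $\bar v(t+\Lambda_k)\le v(t)\le\bar v(t)$, so
\[
  R\bigl(\bar v(t)-v(t)\bigr)\le R\lambda\,\bar v(t)^p\Lambda_k\le C\zeta\beta_k .
\]
If $p>0$, then $\beta_k\le C\varrho$ because $\eta_i\le\varrho$.
If $p=0$, then $\beta_k\le\beta_K\le r_K\le\varrho$.
Hence, for small $\zeta$,
\[
  |X(v(t))-\xref(t)|\le|c(v(t))-g|+R\bigl(\bar v(t)-v(t)\bigr)\le\varrho/2 .
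\]
Now fix $\zeta$.

\smallskip
\noindent\emph{Step 5: sample-and-hold implementation.}
At each sampling instant, apply the constant input that would bring the undisturbed state to the planned position at the next instant.
At sampling instants, the state is then within $\bar d\Delta t\le\sigma/2$ of the planned position.
Since $\sigma\le\min\{\varrho,R\bar v(t)\}$, the first controller satisfies \eqref{eq:env}, and the second satisfies the first inequality of \eqref{eq:env}.
For the second controller, $|V(t)-U(v(t))|\le\sigma/(2\|g\|)$ at sampling instants.
As $\Phi_{t-s}$ is $1$-Lipschitz, \eqref{eq:plan} implies \eqref{eq:cert}, and hence the rest of \eqref{eq:env}.
The same argument covers $g\notin\Omega_M$, with $\bar v(t)$ in place of $U(v(t))$.

\smallskip
\noindent\emph{Step 6: leakage.}
For any fixed density $\hat q$, Jensen's inequality gives
$\exp(-D_{KL}(q_g\Vert\hat q))\le(2\pi e\sigma^2)^{n/2}\int q_g\hat q$.
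Integrating over $g$ yields
\[
  \int_{\RR^n}\exp\bigl(-D_{KL}(q_g\Vert\hat q)\bigr)\,dg\le(2\pi e\sigma^2)^{n/2}.
\]
Take any observer, and condition on the disturbance, the noise and the observer's seed.
The goal is still uniform on $R\BB$.
The measurements up to time $t_k$ are the same for all goals in one cell of level $k$, so $\hat q$ takes at most $N_k$ values as $g$ ranges over $\Omega_M$.
By \eqref{eq:count},
\[
  \EE\bigl[e^{-H_k}\mathbf 1_{\{g\in\Omega_M\}}\bigr]\le\frac{N_k(2\pi e\sigma^2)^{n/2}}{\vol(R\BB)}\le Ce^{-G_k(\eta_k)} .
\]
By Markov's inequality, the event that $g\in\Omega_M$ and $H_k<G_k(\eta_k)-\log(2C/\varepsilon)$ has probability at most $\varepsilon/2$.
Adding $\prob{g\notin\Omega_M}\le\varepsilon/2$ gives \eqref{eq:priv}.
\end{proof}

\subsection{Composite trade-off}
The three-measurement observer and the decoy controller combine into the main result.

\begin{theorem}[Price of a certificate]\label{thm:main}
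Let $n\in\{2,3\}$ and $\varepsilon\in(0,\frac14]$, and let Assumption~\ref{as:main} hold.
Use the round version of $G_k$ and $\alpha$ if the norm is quadratic, and the flat version if it is polyhedral.
There is a constant $C$, depending only on $n$, $p$, $\varepsilon$ and the norm, such that the following hold, with $k$ ranging over $2,\dots,K$.
\begin{enumerate}
\item[(a)] \emph{Admissible controllers, $p\ge0$.}
Every sustainable profile satisfies $\gamma_k\le\Gamma_k+C$.
The profile $\Gamma_k-C$ is universally sustainable.
\item[(b)] \emph{Certified controllers, $p>1$.}
The profile $\Gamma_k-C$ is universally sustainable.
\item[(c)] \emph{Certified controllers, $p=1$.}
Every sustainable profile satisfies $\gamma_k\le G_k(\eta_k)+C$ for some numbers $\eta_k\in(0,\varrho_k]$ with
\begin{equation}\label{eq:kraft}
  \sum_{k=2}^K\frac{\eta_k}{r_k}\le1 .
\end{equation}
For any such numbers, the profile $G_k(\eta_k)-C$ is universally sustainable.
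\item[(d)] \emph{Certified controllers, $0\le p<1$.}
Let $\bar\eta_k\triangleq\min\{\varrho,\,r_k^pr_K^{1-p}\}$.
Every sustainable profile with $\gamma_K\ge C$ satisfies $\gamma_k\le G_k(\bar\eta_k)+C$.
The profile $G_k(\bar\eta_k)-\alpha\log K-C$ is universally sustainable.
\end{enumerate}
For an arbitrary norm, all the upper bounds hold in the flat version, and all the assertions of universal sustainability hold in the round version.
\end{theorem}

\begin{proof}
(a) Let the observer use rule (i) of Lemma~\ref{lem:observer} at every checkpoint, and take a controller that achieves \eqref{eq:priv} against it.
The event $E_k\cap\{H_k\ge\gamma_k\}$ has probability at least $5/8$, so $\gamma_k\le\Gamma_k+C_0$.
For the second claim, apply the first assertion of Lemma~\ref{lem:decoy} with $\eta_k=\varrho_k$.

(b) The numbers $\eta_k=(1-2^{1-p})\varrho_k$ are nonincreasing.
They satisfy \eqref{eq:budget}, because $2^{-p(k-i)}r_i=2^{-(p-1)(k-i)}r_k$.
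Apply Lemma~\ref{lem:decoy} and \eqref{eq:scale}.

(c) Let $\gamma$ be sustainable and put $C_2=C_0+1$.
By the proof of (a), $\gamma_k-C_2\le\Gamma_k$.
So there are numbers $\eta_k'\in(0,\varrho_k]$ with $G_k(\eta_k')=\gamma_k-C_2$.
They depend only on $\gamma$.
At every checkpoint with $\eta_k'\ge\sigma$, let the observer use rule (iii) with $\eta=\eta_k'$.
Its output at the other checkpoints is arbitrary.

Take a certified controller that achieves \eqref{eq:priv} against this observer.
If $\eta_k'\ge\sigma$, then $D_k>\eta_k'$ on the event $E_k\cap\{H_k\ge\gamma_k\}$, since otherwise rule (iii) would give $H_k\le\gamma_k-1$.
That event has probability at least $1/2$, so $\EE D_k\ge\eta_k'/2$.
By Lemma~\ref{lem:defect}(a),
\[
  \sum_k\frac{\eta_k'}{r_k}\le2\,\EE\sum_k\frac{D_k}{r_k}+\sum_k\frac{\sigma}{r_k}\le62 .
\]
Take $\eta_k=\eta_k'/62$ and use \eqref{eq:scale}.

Conversely, let $\eta_k\in(0,\varrho_k]$ satisfy \eqref{eq:kraft}, and put $\tilde\eta_k=\frac12\max_{j\ge k}\eta_j$.
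This sequence is nonincreasing, $\eta_k/2\le\tilde\eta_k\le\varrho_k$, and
\[
  \sum_k\frac{\tilde\eta_k}{r_k}\le\frac12\sum_j\eta_j\sum_{k\le j}\frac1{r_k}\le\sum_j\frac{\eta_j}{r_j}\le1 .
\]
For $p=1$ this implies \eqref{eq:budget}.
Apply Lemma~\ref{lem:decoy} to $\tilde\eta$, and use \eqref{eq:scale}.

(d) Let $\gamma$ be sustainable with $\gamma_K>C_0$.
Let the observer use rule (ii) at checkpoint $K$, and rule (iii) with $\eta=\frac{12}{1-p}r_k^pr_K^{1-p}\ge\sigma$ at each checkpoint $k<K$.
Take a certified controller that achieves \eqref{eq:priv} against it, and fix $k<K$.
The event
\[
  E_K\cap\{H_K\ge\gamma_K\}\cap E_k\cap\{H_k\ge\gamma_k\}
\]
has probability at least $1/4$.
On this event, rule (ii) forces $d_K>\sigma$.
Lemma~\ref{lem:defect}(b) then gives $D_k\le\eta$, so by rule (iii) and \eqref{eq:scale},
\[
  \gamma_k\le H_k\le G_k(r_k^pr_K^{1-p})+C .
\]
By (a), also $\gamma_k\le G_k(\varrho_k)+C$.
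The smaller of these two bounds is $G_k(\bar\eta_k)+C$.
For $k=K$, the bound from (a) suffices, since $\bar\eta_K=\varrho_K$.

Finally, the numbers $\eta_k=\bar\eta_k/K$ are nonincreasing, are at most $\varrho_k$, and give $\beta_k\le r_k^pr_K^{1-p}\le r_k$.
Apply Lemma~\ref{lem:decoy} and \eqref{eq:scale}.

The type of the norm entered only through Lemmas~\ref{lem:observer} and~\ref{lem:decoy}.
This proves the last sentence of the theorem.
\end{proof}

\begin{remark}[Scope of the upper bounds]
The upper bounds do not use the distribution of $g$.
They hold for every prior on $R\BB\setminus\{0\}$, and for every time-varying envelope bounded by $\varrho$.
They assert that \emph{some} observer defeats any higher profile.
A particular filter, such as the RBPF of~\cite{wgd}, may be easier to mislead.
\end{remark}

\section{Discussion: Joint Feasibility}
\noindent\textbf{Wide envelopes.}
Let the norm be quadratic or polyhedral, and let $\varrho\ge R$.
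Then $G_k(\eta)=\Gamma_k-\alpha\log(r_k/\eta)$ for $\eta\le r_k$.
By Theorem~\ref{thm:main}(a), the difference $\Pi_k\triangleq\Gamma_k-\gamma_k$ is, up to a constant, the price paid for the certificate at checkpoint $k$.
For $p=1$, condition \eqref{eq:kraft} becomes
\[
  \sum_{k=2}^K e^{-\Pi_k/\alpha}\le1 .
\]
The prices are thus constrained in the same way as the lengths of the words in a prefix code.
Any one checkpoint can be protected at bounded price, but the least price that can be paid at all checkpoints alike is $\alpha\log K+O(1)$.
Table~\ref{tab:price} summarizes the three regimes.

\begin{table}[ht]
\centering
\caption{Least price of the certificate for $\varrho\ge R$. Here $\alpha=(n+1)/2$ for quadratic norms and $\alpha=1$ for polyhedral norms.}
\label{tab:price}
\smallskip
\begin{tabular}{lll}
\toprule
Convergence & Exponent & Price\\
\midrule
polynomial & $p>1$ & $\Pi_k=O(1)$\\
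exponential & $p=1$ & $\max_k\Pi_k=\alpha\log K+O(1)$\\
finite-time, with $\gamma_K\ge C$ & $0\le p<1$ & $\Pi_k=\alpha(1-p)\log(r_k/r_K)+O(\log K)$\\
\bottomrule
\end{tabular}
\end{table}

In the last row, the constructed profile itself meets the condition $\gamma_K\ge C$ once $r_K/\sigma$ exceeds a constant multiple of $K$.
The table qualifies the premise of~\cite{wgd} that contraction makes an agent legible.
Compared with an envelope of the same rate, an exponential certificate costs only $\alpha\log\log(R/r_K)+O(1)$.
A finite-time certificate costs a fixed multiple of $\log(r_k/r_K)$.

\medskip
\noindent\textbf{Relaxing the envelope.}
Take the reference of~\cite{wgd}, so that $p=0$, and a quadratic norm.
Theorem~\ref{thm:main}(d) states that a certified agent with $\gamma_K\ge C$ is limited to
\begin{equation}\label{eq:fresnel}
  \gamma_k\le\log\frac{r_K}{\sigma}+(n-1)\log\frac{\min\{\varrho,\sqrt{r_kr_K}\}}{\sigma}+C .
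\end{equation}
This is attained at all checkpoints simultaneously, up to $O(\log K)$.
Without the certificate, each doubling of $\varrho$ adds $n\log2$ to the limit, until $\varrho=r_k$.
With the certificate, each doubling adds $(n-1)\log2$, and the gain stops at $\varrho=\sqrt{r_kr_K}$.

Suppose the envelope is wide and $\log(r_k/r_K)$ is large compared with both $\log(r_K/\sigma)$ and $\log K$.
Then \eqref{eq:fresnel} retains, asymptotically, the fraction $(n-1)/(2n)$ of $\Gamma_k$.
This is one quarter in the plane and one third in space.
A polyhedral norm doubles these fractions, and no norm does better.

\medskip
\noindent\textbf{Constant thresholds.}
The price arises when more ambiguity is demanded early in the mission than at its end.
Since $G_k(r_K)\ge\Gamma_K$, Theorem~\ref{thm:main} shows that a certified controller universally sustains the constant threshold $\Gamma_K-C$ when $p\ge1$ (take $\eta_k=r_K/2$ if $p=1$).
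When $p<1$, it sustains $\Gamma_K-\alpha\log K-C$.
By part (a), no admissible controller sustains a constant threshold above $\Gamma_K+C$.

\section{Conclusion}
For a fully actuated agent in the plane or in space, facing the worst-case observer, this paper has bounded from both sides the privacy thresholds compatible with a tracking envelope and a Lyapunov inequality.
For quadratic and polyhedral norms, the bounds agree up to a constant for exponential and slower convergence.
For finite-time convergence with some ambiguity left at the end, they agree up to $O(\log K)$.
A certificate forces the distance to the goal to follow its schedule closely, and three position measurements then confine the goal to a thin set.

The constants have not been optimized, so the results describe how the trade-off scales with $R/r_K$ and $\varrho/r_K$, and are not numerical predictions for short missions.
Three questions remain open.
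The first is the $O(\log K)$ gap in Theorem~\ref{thm:main}(d).
The second is the case $n\ge4$, where the estimate of the hyperplane sections in Lemma~\ref{lem:volume}(b) fails.
The third is the corresponding limit for the RBPF of~\cite{wgd} itself.

\end{document}
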